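# Newton-type methods of polylogarithmic cost for inverse problems with degenerate smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonlinear ill-posed equations $F(x)=y$ on a domain in $\mathbb R^d$ whose derivative satisfies

$$\|F'(x)h\|\sim\|b\,h\|_{H^{-a}}$$

with an integer $a\ge1$ and a known bounded function or matrix field $b=b(x)$. The field may vanish or lose rank on arbitrary sets. This is the situation when a reaction or convection coefficient is identified from interior data and the state, or its gradient, degenerates.

Assuming a tangential cone condition with small constant and a close initial guess, we construct an order optimal, fully iterative Gauss–Newton method. At noise level $\delta$ it evaluates $F$, $F'$ and $F'^*$ only $O(\log(1/\delta))$ times. The remaining work, counted in function space, consists of $O(\log^{3d+5}(1/\delta))$ constant-coefficient solves and local operations. These bounds depend on $b$ only through its supremum norm. The main tool is a multilevel solver for elliptic systems with a large and otherwise arbitrary pointwise accretive coupling.

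For a reaction coefficient in $H^s$, $s\ge1$, and a $C^k$ state whose highest order of vanishing is $k$, the method attains the $L^2$ rate $\delta^{s/(s+2+k)}$, and this rate is sharp. On a cube, an interior zero of the state of order $k\ge1$ leaves every preconditioner that is a function of the Dirichlet Laplacian with a polynomially growing condition number.

## 1 Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a differentiable map between real Hilbert spaces. We want to approximate a solution $x^\dagger$ of $F(x)=y$ from data with

$$\|y-y^\delta\|\le\delta. \tag{1}$$

In parameter identification, each application of $F$, $F'$ or $F'^*$ requires the solution of a differential equation. Regularized Newton methods need few outer steps, and most of their work goes into the iterative solution of the linearized problems.

Egger [9], building on [10], showed that this work can be reduced by preconditioning with the generator of a Hilbert scale. His approach has two attractions. The preconditioner is often a differential operator and hence cheap, and only the upper estimate $\|F'(x^\dagger)h\|\le\overline m\|h\|_{-a}$ is required. The iteration count drops to roughly its square root, but it is still a power of $1/\delta$.

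The following problem, which is the main example of [9], shows why a lower estimate is often unavailable. One seeks $c$ in

$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{2}$$

from measurements of $u$. The derivative first multiplies by $u$ and then smooths, so it degenerates at the zeros of $u$. This source of instability is pointed out in [9], where the nonlinearity condition is verified for states bounded away from zero.

We show that such problems can be solved at polylogarithmic cost, whatever the zero set looks like. Our structural hypothesis is a *degenerate link condition*

$$\underline c\,\|b(x)h\|_{\mathcal V^*}\le\|F'(x)h\|\le\overline c\,\|b(x)h\|_{\mathcal V^*}. \tag{3}$$

Here $\mathcal X\subset H^s$ and $\mathcal V\subset H^a$ are Sobolev spaces of integer order, and $b(x)$ is a known bounded field. There are three main results.

1. The natural preconditioner associated with (3) and a regularization parameter $\alpha$ can be inverted with a number of elementary operations that is polylogarithmic in $1/\alpha$, uniformly over all $b$ in a ball of $L^\infty$ (Theorem 1 and Corollary 1). This is the core of the paper.
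2. Under a tangential cone condition with small constant, and for a close initial guess, a fixed number of preconditioned inner steps per Newton step gives order optimal accuracy. An a-posteriori rule stops the method after $O(\log(1/\delta))$ evaluations of $F$, $F'$ and $F'^*$ (Theorem 2).
3. If $s\ge1$ and $b(x^\dagger)$ is a scalar $C^k$ function whose highest order of vanishing is $k$, the best possible $L^2$ rate on small $H^s$ balls is $\delta^{s/(s+a+k)}$, and the method attains it (Theorem 3).

Proposition 2 shows that, for (2) on a cube with an interior zero of the state, no function of the Dirichlet Laplacian can replace our preconditioner.

We briefly describe earlier work. Newton methods in Hilbert scales have been analysed under norm equivalence, which corresponds to $b=1$; see, e.g., [15]. Spectral preconditioners [12] are effective when few singular values matter, and matrix probing [8] relies on a smooth symbol. Preconditioners that are robust in $\alpha$ are known for nondegenerate optimality systems [20, 22]; see also [2]. For limited observations, the robust preconditioner of [18] contains a fourth-order operator with a degenerate weight, which itself has to be inverted. Hölder stability for related interior data problems with degenerate states is proved in [1, 5, 13]. We know of no earlier polylogarithmic work bound that is uniform in $b$ and $\alpha$.

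Several ingredients of our proofs are borrowed. Localized responses to piecewise polynomials underlie the multiscale methods of [14, 17, 19], and large potentials are treated in [3]. Recovering many such responses from one solve by colouring is used in [21]. Our decay estimate uses the exponential weights of Combes–Thomas and Davies [6, 7]. The outer iteration is Bakushinskii's [4], and we analyse it variationally, as in [16]. The new element is a sweep through shifted problems, from fine to coarse scales, whose residual can be estimated without reference to the size of the coupling.

Section 2 fixes the setting and the measure of cost. Section 3 constructs the solver. Section 4 analyses the Newton iteration, and Section 5 applies the results to coefficient identification.

## 2 Degenerate link conditions

### 2.1 Spaces

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Outside Section 4, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2(\Omega)$ product and norm of scalar or vector functions.

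**Definition 1** *A* local space of order $m\in\mathbb N_0$ *is a closed subspace $\mathcal U$ of $H^m(\Omega)^n$ that is invariant under multiplication by scalar functions in $C^\infty(\mathbb R^d)$ and carries an equivalent norm*

$$\|v\|_{\mathcal U}^2=\|\mathsf Dv\|^2+\|v\|^2 .$$

*Here $\mathsf D$ is a vector-valued differential operator with constant coefficients and of order at most $m$.*

Examples are $H^m$ and $H_0^m$. If $\Omega$ is convex or of class $C^{1,1}$, another example is $H^2\cap H^1_0$ with $\mathsf D=\Delta$.

We use two standard facts. First,

$$t^{m-k}\|v\|_{H^k}\le C\big(\|v\|_{H^m}+t^m\|v\|\big),\qquad 0\le k\le m,\quad t\ge1. \tag{4}$$

Second, take a grid of cubes $Q$ of side $\kappa\le1$, and let $\Pi$ be the $L^2$ projection onto the functions that are polynomials of degree less than $M$ on each $Q\cap\Omega$. Sobolev extension and the Bramble–Hilbert lemma give

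$$\|(I-\Pi)v\|\le C\kappa^m\|v\|_{H^m},\qquad 1\le m\le M. \tag{5}$$

Throughout, $\mathcal X$ and $\mathcal V$ are local spaces of orders $s\ge0$ and $a\ge1$. For a matrix field $b\in L^\infty$ of matching size, put

$$\|bh\|_{\mathcal V^*}=\sup\{(bh,p):\|p\|_{\mathcal V}\le1\}.$$

Under (3), the regularized normal operator is spectrally equivalent to $P:\mathcal X\to\mathcal X^*$,

$$\langle Ph,h'\rangle=\alpha(h,h')_{\mathcal X}+(bh,bh')_{\mathcal V^*}. \tag{6}$$

We write $\|h\|_P^2=\langle Ph,h\rangle$. This equivalence alone saves no work, because $P$ is nonlocal and as ill-conditioned as the normal operator.

### 2.2 Cost

As in [9], we count operations in function space and in exact arithmetic. Besides evaluations of $F$, $F'$ and $F'^*$, we count the following *elementary operations*:

- forming a linear combination, pointwise product or inner product of two stored objects;
- applying $\mathsf D^*\mathsf D$ in weak form, or solving $(\mathsf D^*\mathsf D+\lambda)v=g$ in one of the local spaces, with a constant $\lambda\ge1$;
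- on a uniform grid, computing the polynomial moments up to a fixed degree of one function on all cells;
- on a uniform grid, assembling from its coefficients a piecewise polynomial, or a sum of disjoint translates of one bump function.

On a mesh, each of these corresponds to one constant-coefficient solve or one pass over the unknowns. For $H^2\cap H_0^1$ the solve is a shifted Poisson problem, since $(\Delta^2+\lambda)^{-1}=\lambda^{-1/2}\operatorname{Im}(-\Delta-i\sqrt\lambda)^{-1}$. We do not analyse discretization errors.

## 3 A multilevel solver for pointwise couplings

### 3.1 Shifted problems

Let $\mathcal W$ be a finite product of local spaces with orders $m_i$ and operators $\mathsf D_i$, and let $M=\max m_i\ge1$. For $j\ge0$ put

$$\|v\|_{[j]}^2=\sum_i\big(\|\mathsf D_iv^i\|^2+4^{jm_i}\|v^i\|^2\big).$$

Thus $\|\cdot\|_{[0]}$ is the norm of $\mathcal W$. Its dual norm is denoted by $\|\cdot\|_*$.

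**Assumption 1** *$S$ is a bounded measurable matrix field with $\zeta\cdot S\zeta\ge0$ almost everywhere, for all vectors $\zeta$. An integer $J\ge0$ is known such that*

$$|(Sv,w)|\le\tfrac12\|v\|_{[J]}\|w\|_{[J]}\qquad\text{for all }v,w\in\mathcal W. \tag{7}$$

No symmetry or regularity of $S$ is assumed. Put $\ell=J+2$ and $\Gamma=2\cdot4^{JM}$, so that $\log\Gamma=O(\ell)$. In this section, constants depend only on $\Omega$ and $\mathcal W$.

For $0\le j\le J$ define $H_j:\mathcal W\to\mathcal W^*$ by

$$\langle H_jv,w\rangle=(v,w)_{[j]}+(Sv,w).$$

Our aim is to invert $H_0$. By the Lax–Milgram lemma, $R_j=H_j^{-1}$ exists. For $j<J$, the difference $D_j=H_{j+1}-H_j$ multiplies the $i$-th block by the number $4^{(j+1)m_i}-4^{jm_i}$. The definitions and (7) give

$$\|R_jg\|_{[j]}\le\|g\|_*,\qquad\|H_jv\|_*\le\Gamma\|v\|_{[0]},\qquad\|D_jv\|\le\Gamma\|v\|_{[0]}, \tag{8}$$

and $\|z\|_*\le\|z\|$ for $z\in L^2$. By Leibniz' rule and (4),

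$$\|\chi v\|_{[j]}\le CK\|v\|_{[j]}\qquad\text{if }\ |\partial^\gamma\chi|\le K2^{j|\gamma|}\ \text{ for }|\gamma|\le M. \tag{9}$$

The first lemma says that $R_j$ is local at the scale $2^{-j}$, however large $S$ is.

**Lemma 1** *There are $C,\theta>0$ with the following property. If $\chi\in C^\infty(\mathbb R^d)$ is as in (9), and the support of $z\in L^2$ has distance at least $r$ from that of $\chi$, then*

$$\|\chi R_jz\|_{[j]}\le CK\exp(-\theta2^jr)\,\|z\|.$$

*Proof.* Let $z\neq0$, $t=2^j$ and $0<\theta\le1$. Let $\varphi$ be the mollification at scale $1/t$ of $\theta t\operatorname{dist}(\cdot,\operatorname{supp}z)$. It differs from this function by at most $\theta$, and $|\partial^\gamma\varphi|\le C\theta t^{|\gamma|}$ for $1\le|\gamma|\le M$.

Put $v=R_jz$ and $w=e^\varphi v$. By Leibniz' rule and (4),

$$\|e^{\mp\varphi}\mathsf D_i(e^{\pm\varphi}w^i)-\mathsf D_iw^i\|\le C\theta\|w\|_{[j]}.$$

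Hence $(v,e^{2\varphi}v)_{[j]}\ge\frac12\|w\|_{[j]}^2$ once $\theta$ is fixed small enough. Since $S$ acts pointwise, $(Sv,e^{2\varphi}v)\ge0$. Testing $H_jv=z$ with $e^{2\varphi}v\in\mathcal W$ therefore gives

$$\tfrac12\|w\|_{[j]}^2\le(e^\varphi z,w)\le e^\theta\|z\|\,\|w\|_{[j]}.$$

Finally, $\chi v=(\chi e^{-\varphi})w$, and $\chi e^{-\varphi}$ satisfies the hypothesis of (9) with the constant $CKe^{-\theta tr}$. □

### 3.2 A sweep from fine to coarse scales

Let $\Pi_j$ be the projection in (5), applied to every component, for the grid of side $\kappa_j=\varepsilon2^{-j}$ with $\varepsilon\le1$. Let $Z_j$ be its range. On blocks of order zero, $D_j$ vanishes. On the other blocks we apply (5) to both factors and obtain

$$|((I-\Pi_j)D_jv,w)|=|(D_j(I-\Pi_j)v,(I-\Pi_j)w)|\le C_1\varepsilon^2\|v\|_{[0]}\|w\|_{[0]}$$

with some $C_1\ge1$. We fix $\varepsilon=(16C_1\ell)^{-1/2}$, so that

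$$\|(I-\Pi_j)D_jv\|_*\le\frac{\|v\|_{[0]}}{16\ell}. \tag{10}$$

**Definition 2** *A* table for level $j$ *is a stored linear map $E_j:Z_j\to\mathcal W$ such that $E_j\Pi_j$ can be applied with $O(\ell^{3d/2})$ elementary operations and*

$$\|z-H_jE_jz\|_*\le\frac{\|z\|}{16\ell\,\Gamma}\qquad\text{for all }z\in Z_j. \tag{11}$$

The next two lemmas show that tables yield a solver, and that this solver yields the next table.

**Lemma 2** *Let $0\le i\le J$, and suppose that tables are available for the levels $i\le j<J$. Given $g\in\mathcal W^*$ and $0<\xi<1$, one can compute $v$ with*

$$\|v-R_ig\|_{[i]}\le\|g-H_iv\|_*\le\xi\|g\|_*$$

*by $O(\ell^{3d/2+1}\log(2/\xi))$ elementary operations.*

*Proof.* The first inequality follows from (8).

By (7), the iteration $v\mapsto(H_J-S)^{-1}(g-Sv)$ contracts with factor $1/2$ in $\|\cdot\|_{[J]}$, and its fixed point is $R_Jg$. Each step needs only constant-coefficient solves and pointwise operations. Starting from zero, $O(\ell)$ steps give $v_J$ with $\|g-H_Jv_J\|_*\le\frac14\|g\|_*$, by (8).

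Now set

$$v_j=v_{j+1}+E_j\Pi_jD_jv_{j+1},\qquad j=J-1,\dots,i. \tag{12}$$

The residuals $r_j=g-H_jv_j$ satisfy

$$r_j=r_{j+1}+(I-\Pi_j)D_jv_{j+1}+(I-H_jE_j)\Pi_jD_jv_{j+1}. \tag{13}$$

Suppose that $\|r_{j+1}\|_*\le\|g\|_*$. Since $v_{j+1}=R_{j+1}(g-r_{j+1})$, we have $\|v_{j+1}\|_{[0]}\le2\|g\|_*$. By (8), (10) and (11), each of the last two terms in (13) then has norm at most $\|g\|_*/(8\ell)$. Induction yields

$$\|r_j\|_*\le\Big(\frac14+\frac{J-j}{4\ell}\Big)\|g\|_*\le\frac12\|g\|_*.$$

One sweep thus halves the residual and costs $O(\ell^{3d/2+1})$ operations. We apply it $\lceil\log_2(1/\xi)\rceil$ times, each time to the current residual, and add the results. □

**Lemma 3** *Let $0\le i<J$, and suppose that tables are available for the levels $i<j<J$. Then a table for level $i$ can be computed with $O(\ell^{3d+3})$ elementary operations.*

*Proof.* *Step 1: applying $R_i$ to one function $z\in L^2$.* The element $R_iz$ is the fixed point of $\psi\mapsto R_{i+1}(z+D_i\psi)$. With $q=1-4^{-M}$ we have

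$$|(D_iv,w)|\le q\,\|v\|_{[i+1]}\|w\|_{[i+1]},$$

so this map contracts with factor $q$ in $\|\cdot\|_{[i+1]}$.

Iterate it from zero, evaluating $R_{i+1}$ by Lemma 2 with tolerance $\xi$. By (8), the errors $\epsilon_k=\|\psi_k-R_iz\|_{[i+1]}$ satisfy $\epsilon_0\le2^M\|z\|$ and

$$\epsilon_{k+1}\le q\,\epsilon_k+\xi\big(\|z\|+\Gamma\|z\|+\Gamma\epsilon_k\big).$$

Fix a constant $\Lambda\ge1$, to be chosen below. With $\log(1/\xi)=O(\ell)$ and $O(\ell)$ steps we obtain $\psi$ such that

$$\|\psi-R_iz\|_{[i]}\le e^{-\Lambda\ell}\|z\|. \tag{14}$$

This costs $O(\ell^{3d/2+3})$ operations.

*Step 2: treating many cells at once.* On each cell $Q$ with $|Q\cap\Omega|>0$, choose an $L^2(Q\cap\Omega)$-orthonormal basis $(z_{Q,k})_k$ of the vector polynomials of degree less than $M$. The index $k$ has a fixed finite range. Together these functions form an orthonormal basis of $Z_i$, and $N=\dim Z_i$ satisfies $\log N=O(\ell)$.

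With $\theta\le1$ from Lemma 1, put

$$\nu=\lceil8\Lambda\ell/(\theta\varepsilon)\rceil=O(\ell^{3/2}).$$

Give two cells the same colour if their integer coordinates agree modulo $\nu$. For each colour and each $k$, let $z$ be the sum of the $z_{Q,k}$ of that colour. Compute and store the corresponding $\psi$ from (14). There are $O(\nu^d)$ such functions, so the total cost is $O(\ell^{3d+3})$.

Let $\chi_Q$ be a translate of a rescaled fixed bump function, equal to one on the cube of side $\nu\kappa_i/2$ concentric with $Q$, and supported in the open concentric cube of side $\nu\kappa_i$. The cutoffs of one colour have disjoint supports. Since $\nu\varepsilon\ge1$, both $\chi_Q$ and $1-\chi_Q$ satisfy the hypothesis of (9) at level $i$ with a fixed $K$. Define

$$E_iz_{Q,k}=\chi_Q\psi,$$

where $\psi$ belongs to $k$ and to the colour of $Q$.

To apply $E_i\Pi_i$, compute the coefficients $t_{Q,k}$ of the projection. Then, for each colour and each $k$, multiply $\sum_Qt_{Q,k}\chi_Q$ by the stored $\psi$, and add the products. This takes $O(\nu^d)=O(\ell^{3d/2})$ operations.

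*Step 3: accuracy.* We have

$$\chi_Q\psi-R_iz_{Q,k}=\chi_Q(\psi-R_iz)+\chi_QR_i(z-z_{Q,k})-(1-\chi_Q)R_iz_{Q,k}.$$

In the last two terms, the supports of the cutoff and of the source are at least $\nu\kappa_i/8$ apart, and $\theta2^i\nu\kappa_i/8\ge\Lambda\ell$. Also $\|z\|\le\sqrt N$. By (9), (14) and Lemma 1, the left side therefore has $[i]$-norm at most $C\sqrt Ne^{-\Lambda\ell}$.

Expanding an arbitrary $z'\in Z_i$ in the basis and using (8), we find

$$\|z'-H_iE_iz'\|_*\le C\,\Gamma Ne^{-\Lambda\ell}\|z'\|,$$

with $C$ independent of $\Lambda$. Since $\log\Gamma$ and $\log N$ are $O(\ell)$, a sufficiently large $\Lambda$ gives (11). The same $\Lambda$ and $\nu$ serve on all levels, so the constants do not accumulate. □

**Theorem 1** *Let Assumption 1 hold. After a setup of $O(\ell^{3d+4})$ elementary operations, one can compute, for any $g\in\mathcal W^*$ and $0<\xi<1$, an element $v$ with*

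$$\|v-H_0^{-1}g\|_{[0]}\le\xi\|g\|_*$$

*by $O(\ell^{3d/2+1}\log(2/\xi))$ elementary operations. The algorithm is deterministic, and the constants are independent of $S$.*

*Proof.* Apply Lemma 3 for $i=J-1,\dots,0$; the first application needs no table. Then use Lemma 2 with $i=0$. □

**Corollary 1** *Let $\alpha,\beta>0$, $\|b\|_\infty\le\beta$ and $\lambda=\log(2+\beta/\sqrt\alpha)$, and let $P$ be given by (6). After a setup of $O(\lambda^{3d+4})$ elementary operations, one can compute, for any $g\in\mathcal X^*$ and $0<\xi<1$, an element $\tilde h$ with*

$$\|\tilde h-P^{-1}g\|_P\le\xi\|P^{-1}g\|_P \tag{15}$$

*by $O\big(\lambda^{3d/2+1}(\lambda+\log(1/\xi))\big)$ elementary operations. The constants are independent of $b$, $\beta$ and $\alpha$.*

*Proof.* Let $h=P^{-1}g$, and let $p\in\mathcal V$ be the Riesz representative of $bh$. Then $v=(\sqrt\alpha\,h,p)$ solves $H_0v=(g/\sqrt\alpha,0)$ in $\mathcal W=\mathcal X\times\mathcal V$, with

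$$S=\frac1{\sqrt\alpha}\begin{pmatrix}0&b^\top\\-b&0\end{pmatrix}.$$

This field is skew-symmetric, and (7) holds as soon as $2^{J(s+a)}\ge2\beta/\sqrt\alpha$. Thus $\ell=O(\lambda)$.

Apply Theorem 1 with tolerance $\xi'$ and divide the first component by $\sqrt\alpha$. This gives $\|\tilde h-h\|_{\mathcal X}\le\xi'\|g\|_{\mathcal X^*}/\alpha$. Since $\|\cdot\|_P^2\le(\alpha+\beta^2)\|\cdot\|_{\mathcal X}^2$, we also have $\|g\|_{\mathcal X^*}\le(\alpha+\beta^2)^{1/2}\|h\|_P$. Hence $\xi'=\xi/(1+\beta^2/\alpha)$ suffices. □

**Remark 1** For fixed $\beta$ and small $\alpha$, the finest cells have side of order $\alpha^{1/(2s+2a)}\lambda^{-1/2}$. Up to the logarithm, this is the length resolved by the regularized problem. Theorem 1 also covers $S=\alpha^{-1}1_\omega$ with any measurable set $\omega\subset\Omega$, which arises when a function is fitted to data on $\omega$ with a Sobolev penalty.

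## 4 The preconditioned Newton iteration

In this section, norms and products without a subscript are those of $\mathcal X$ and $\mathcal Y$. We write $T=F'(x^\dagger)$.

### 4.1 Assumptions and method

**Assumption 2** *Let $\mathcal B$ be the closed ball of radius $\rho$ about $x^\dagger$.*

(A1) *$F$ is Fréchet differentiable on $\mathcal B$, with $\|F'(x)\|\le1$.*

(A2) *With $\eta=1/20$, all $x,\tilde x\in\mathcal B$ satisfy*

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\|F(\tilde x)-F(x)\|.$$

(A3) *For every $x\in\mathcal B$, a field $b(x)$ with $\|b(x)\|_\infty\le\beta$ is available such that (3) holds for all $h\in\mathcal X$. The constants $\beta$ and $0<\underline c\le1\le\overline c$ are known.*

(A4) *The data satisfy (1), and there is a number $E\le\rho/200$ with $\|x_0-x^\dagger\|\le E$ and $0<\delta\le E$.*

Condition (A1) is a normalization, and (A2) is the tangential cone condition of [11]. The method does not use $E$.

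Put $\alpha_n=2^{-n}$ and

$$\Phi_n(z)=\|F(x_n)+F'(x_n)(z-x_n)-y^\delta\|^2+\alpha_n\|z-x_0\|^2.$$

Let $\gamma=\underline c^2/\overline c^2$ and $K=\lceil\gamma^{-1}\log(400/\gamma)\rceil$. Let $P_n$ be the operator (6) for $b(x_n)$ and $\alpha_n$, and let $\tilde P_n^{-1}$ be the approximate inverse from Corollary 1 with $\xi=\gamma/2$. One Newton step consists of $K$ inner steps:

$$z_0=x_n,\qquad z_{k+1}=z_k-\overline c^{\,-2}\tilde P_n^{-1}\big(\tfrac12\Phi_n'(z_k)\big),\qquad x_{n+1}=z_K. \tag{16}$$

**Stopping rule.** Return $x_{n_*}$, where $n_*$ is the first index $n$ with

$$\Theta_n:=\|F(x_n)-y^\delta\|^2+\Phi_n(x_n)-\Phi_n(x_{n+1})\le(14\delta)^2. \tag{17}$$

The decrease of $\Phi_n$ is included so that the method does not stop while the linearized problem is still poorly solved.

### 4.2 A-priori estimates

**Lemma 4** *If $x_n\in\mathcal B$, then*

$$\Phi_n(x_{n+1})-\min\Phi_n\le\eta^2\big(\Phi_n(x_n)-\min\Phi_n\big). \tag{18}$$

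*Proof.* The operator $G=\frac12\Phi_n''$ satisfies $\underline c^2P_n\le G\le\overline c^2P_n$. So $\overline c^{\,-2}P_n^{-1}G$ is self-adjoint in the $P_n$ product, with spectrum in $[\gamma,1]$. By (15), each inner step multiplies the $P_n$-distance to the minimizer by at most $1-\gamma+\gamma/2$. Since $\Phi_n-\min\Phi_n$ is the squared $G$-distance to the minimizer, $K$ steps multiply it by at most $\gamma^{-1}(1-\gamma/2)^{2K}\le1/400$. □

We call $(\mu,\omega)$ a *source pair* if $0\le\mu\le1/2$ and $x^\dagger-x_0=(T^*T)^\mu w$ for some $w$ with $\|w\|\le\omega$. By (A4), $(0,E)$ is always a source pair. Write

$$d_n=\|F(x_n)-y\|,\qquad e_n=\|x_n-x^\dagger\|,\qquad U_n=d_n^2+\alpha_ne_n^2,\qquad W_n=\omega^2\alpha_n^{1+2\mu}.$$

**Proposition 1** *Let Assumption 2 hold. For $n\le n_*+1$ we have $x_n\in\mathcal B$, $e_n\le200E$ and, for every source pair,*

$$U_n\le35\delta^2+400W_n. \tag{19}$$

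*Moreover, for every source pair,*

$$\delta^2<400W_n\qquad\text{for }n<n_*. \tag{20}$$

*Proof.* Put

$$N_m=\|x_m-x_0\|^2-\|x^\dagger-x_0\|^2=e_m^2+2(x^\dagger-x_0,x_m-x^\dagger).$$

If $x_m\in\mathcal B$, then $\|T(x_m-x^\dagger)\|\le(1+\eta)d_m$ by (A2). The interpolation inequality gives

$$|N_m-e_m^2|\le2\omega\big((1+\eta)d_m\big)^{2\mu}e_m^{1-2\mu}. \tag{21}$$

After multiplication by $\alpha_n$, the right side is at most $2\sqrt{W_n}\max\{(1+\eta)d_m,\sqrt{\alpha_n}\,e_m\}$. Therefore

$$\alpha_n|N_m-e_m^2|\le8W_n+\tfrac16d_m^2+\tfrac18\alpha_ne_m^2. \tag{22}$$

We now use induction. By (A1) and (A2), $U_0\le3e_0^2\le3\omega^2$, so (19) holds for $n=0$. Let $n\le n_*$. Assume the assertions on $x_n$, and assume (20) for all indices below $n$.

*The next iterate lies in $\mathcal B$.* We have $\delta^2\le800E^2\alpha_n$. For $n=0$ this follows from (A4), and for $n\ge1$ from (20) with the pair $(0,E)$. Thus (19) gives $U_n\le(169E)^2\alpha_n$. Since $\Phi_n(x_{n+1})\le\Phi_n(x_n)$,

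$$\sqrt{\alpha_n}\,\|x_{n+1}-x_0\|\le\Phi_n(x_n)^{1/2}\le\sqrt{U_n}+\delta+\sqrt{\alpha_n}E\le199E\sqrt{\alpha_n}.$$

Hence $e_{n+1}\le200E\le\rho$.

*Estimate (19).* Let $r$ be the norm of the linearized residual in $\Phi_n(x_{n+1})$. The linearized residual in $\Phi_n(x^\dagger)$ has norm at most $\eta d_n+\delta$. By (18), $\Phi_n(x_{n+1})\le(1-\eta^2)\Phi_n(x^\dagger)+\eta^2\Phi_n(x_n)$, and so

$$r^2+\alpha_nN_{n+1}\le(\eta d_n+\delta)^2+\eta^2\big((d_n+\delta)^2+\alpha_nN_n\big).$$

By (A2), $(1-\eta)d_{n+1}\le r+\eta d_n+\delta$, which implies $r^2\ge\frac13d_{n+1}^2-(\eta d_n+\delta)^2$. Together these give

$$\tfrac13d_{n+1}^2+\alpha_nN_{n+1}\le6\eta^2d_n^2+5\delta^2+\eta^2\alpha_nN_n.$$

Insert (22) for $m=n$ and $m=n+1$, and multiply by $6$. The result is

$$U_{n+1}\le\tfrac18U_n+30\delta^2+50W_n\le35\delta^2+100W_n.$$

As $W_n\le4W_{n+1}$, this proves (19) for $n+1$.

*Estimate (20).* Using (22) once more,

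$$\begin{aligned}\Theta_n&\le2(d_n+\delta)^2+\alpha_n(N_n-N_{n+1})\\&\le4\delta^2+\big(4+\tfrac98\big)U_n+\tfrac16U_{n+1}+16W_n\le190\delta^2+2140W_n.\end{aligned}$$

If $n<n_*$, then $\Theta_n>196\delta^2$, and (20) follows. □

### 4.3 Accuracy and cost at the stopping index

For a seminorm $|\cdot|$ on $\mathcal X$, define the modulus of continuity

$$\mathfrak m(\delta,E)=\sup\{|h|:\ \|h\|\le E,\ \|Th\|\le\delta\}.$$

It limits the accuracy of every method. Indeed, for such an $h$, (A2) gives $\|F(x^\dagger+h)-F(x^\dagger)\|<2\delta$. One data element is then compatible with both $x^\dagger$ and $x^\dagger+h$. So the worst-case error of any method on the ball of radius $E$ about $x^\dagger$ is at least $\mathfrak m(\delta,E)/2$.

**Theorem 2** *Let Assumption 2 hold. The iteration (16), (17) stops with $n_*\le\log_2(800E^2/\delta^2)$ and has the following properties.*

(i) *It uses $O(\log(2E/\delta))$ evaluations of $F$, $F'$, $F'^*$ and $b$, and $O(\log^{3d+5}(2E/\delta))$ elementary operations. The constants depend only on $\Omega$, $\mathcal X$, $\mathcal V$, $\beta$, $\underline c$ and $\overline c$.*

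(ii) *For every seminorm on $\mathcal X$,*

$$|x_{n_*}-x^\dagger|\le200\,\mathfrak m(\delta,E).$$

(iii) *For every source pair with $0<\mu\le1/2$, and with an absolute constant $C$,*

$$\|x_{n_*}-x^\dagger\|\le C\,\omega^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}.$$

*Proof.* By (A4) and (20) for the pair $(0,E)$, we have $\alpha_n\ge\delta^2/(800E^2)$ for $n\le n_*$. This bounds $n_*$. Each Newton step needs one setup and $K$ solves from Corollary 1, with $\lambda=O(\log(2E/\delta))$, and $O(K)$ evaluations. This proves (i).

Let $n=n_*$. Since $\Phi_n(x_{n+1})\le\Phi_n(x_n)$, rule (17) gives $d_n\le15\delta$. Hence $\|T(x_n-x^\dagger)\|\le16\delta$. Together with $e_n\le200E$, this proves (ii).

By (17) and (18),

$$(14\delta)^2\ge(1-\eta^2)\big(\Phi_n(x_n)-\Phi_n(x^\dagger)\big)\ge(1-\eta^2)\big(\alpha_nN_n-(\eta d_n+\delta)^2\big),$$

so $N_n\le C\delta^2/\alpha_n$. If $n\ge1$, then (20) at $n-1$ gives $\alpha_n\ge c(\delta/\omega)^{2/(2\mu+1)}$. If $n=0$, then $N_n\le0$. In both cases (21) yields

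$$e_n^2\le C\omega^{\frac2{2\mu+1}}\delta^{\frac{4\mu}{2\mu+1}}+2\omega(16\delta)^{2\mu}e_n^{1-2\mu}.$$

One of the two terms on the right is at least $e_n^2/2$, and either alternative gives (iii). □

**Remark 2** Part (ii) needs no source condition. This matters for degenerate problems, where source conditions tie the unknown to the zeros of $b$. For example, if $\mathcal X=L^2$, every element of the range of $T^*$ has the form $b(x^\dagger)^\top p$ with $p\in\mathcal V$.

## 5 Examples and sharp rates

### 5.1 Coefficient identification

Let $d\le3$, and let $V=H^2(\Omega)\cap H_0^1(\Omega)$. In both examples, (A1) is obtained by multiplying $F$ by a constant.

**Example 1 (Reaction coefficient)** Let $\Omega$ be convex or of class $C^{1,1}$, let $f\in L^2$, and let $g$ be the trace of an $H^2$ function. Take $\mathcal X=H^s$ with $s\in\mathbb N_0$, $\mathcal Y=L^2$ and $\mathcal V=V$. Let $F(c)=u(c)$ be the solution of (2), and let $0\le c^\dagger\in\mathcal X$.

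For $c$ near $c^\dagger$, the operator $A(c)=-\Delta+c:V\to L^2$ is symmetric and uniformly invertible. The identity $(A(c)^{-1}z,A(c)p)=(z,p)$ shows that $\|A(c)^{-1}z\|\sim\|z\|_{V^*}$. Since

$$F'(c)h=-A(c)^{-1}(u(c)h)$$

and $H^2\subset L^\infty$, condition (A3) holds with $b(c)=u(c)$. This field comes for free with $F(c)$.

As in [11], the Taylor remainder equals

$$-A(c)^{-1}\big[(\tilde c-c)(u(\tilde c)-u(c))\big].$$

Since $V\subset L^\infty$, its norm is at most $C\|\tilde c-c\|\,\|u(\tilde c)-u(c)\|$. So (A2) holds for small $\rho$.

For a close initial guess, Theorem 2 therefore applies with no condition on the zeros of the state. The method solves $O(\log(1/\delta))$ problems of type (2), in addition to the elementary operations.

The hypothesis $F'(c)=R(c,c^\dagger)F'(c^\dagger)$ with $\|I-R\|<1$, used in [9], is much more restrictive here. It implies $\|u(c)h\|_{V^*}\sim\|u(c^\dagger)h\|_{V^*}$. Letting $h$ approach a point mass shows that the interior zeros of $u(c)$ could then not move with $c$.

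**Example 2 (Convection field)** Let $\Omega$ be of class $C^{1,1}$ and $\mathcal X=H^s(\Omega)^d$ with $s\ge1$. We observe in $L^2$ the solutions of

$$-\Delta u_k+q\cdot\nabla u_k=f_k,\qquad u_k|_{\partial\Omega}=g_k|_{\partial\Omega},\qquad k=1,\dots,n,$$

where $f_k\in L^6$ and $g_k\in W^{2,6}$.

Since $q\in L^6$, the operator $A(q)=-\Delta+q\cdot\nabla$ is a compact perturbation of $-\Delta$, both on $V$ and on $W^{2,6}\cap H_0^1$. It is injective by the weak maximum principle, and hence an isomorphism onto $L^2$ and $L^6$, respectively. In particular, $\nabla u_k\in L^\infty$. The formal adjoint $p\mapsto-\Delta p-\operatorname{div}(qp)$ is also a compact perturbation of $-\Delta:V\to L^2$, and it is injective by duality. Thus $\|A(q)^{-1}z\|\sim\|z\|_{V^*}$. All these bounds are uniform near $q^\dagger$.

We have $(F'(q)h)_k=-A(q)^{-1}(h\cdot\nabla u_k)$. So (A3) holds with $\mathcal V=V^n$ and the matrix $b$ whose rows are the $\nabla u_k$. No rank condition on $b$ is needed.

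With $w=u_k(q+h)-u_k(q)$, the remainder is $-A(q)^{-1}(h\cdot\nabla w)$, and

$$|(h\cdot\nabla w,p)|=|(w,\operatorname{div}(hp))|\le C\|h\|_{H^1}\|w\|\,\|p\|_V.$$

This gives (A2) for small $\rho$.

### 5.2 The effect of zeros on the rate

The order of vanishing of a function at a point is the lowest order of a derivative that is nonzero there. It is zero where the function does not vanish.

**Theorem 3** *Let Assumption 2 hold with $s\ge1$, and with spaces $\mathcal X$, $\mathcal V$ of scalar functions that contain $C_c^\infty(\Omega)$. Suppose that $b=b(x^\dagger)$ extends to a $C^k$ function on $\mathbb R^d$ whose highest order of vanishing on $\overline\Omega$ is $k\ge0$. Then, for the $L^2$ norm and small $\delta/E$,*

$$\mathfrak m(\delta,E)\sim E\,(\delta/E)^{\frac s{s+a+k}},$$

*with constants that depend on $b$. Consequently, the $L^2$ error of the method is at most of this order, and no method has a smaller order of worst-case error on the ball of radius $E$ about $x^\dagger$.*

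*Proof.* Since $\Omega$ is Lipschitz, every set $B(x,r)\cap\Omega$ with $x\in\overline\Omega$ and small $r$ contains a ball of radius $c_0r$. By (3), we may replace the norm of $Th$ by $\|bh\|_{\mathcal V^*}$.

*Upper bound.* Extend $h\in\mathcal X$ to $H^s(\mathbb R^d)$. Cover $\Omega$ by balls $B_i$ of radius $r$, with centres in $\Omega$ and bounded overlap. Choose polynomials $\pi_i$ of degree less than $s$ with

$$\sum_i\|h-\pi_i\|_{L^2(B_i)}^2\le Cr^{2s}\|h\|_{\mathcal X}^2.$$

Take a ball of radius $c_0r$ in $B_i\cap\Omega$. Let $M_i$ be the maximum modulus, on this ball, of the Taylor polynomial of $b$ of degree $k$ at its centre. The derivatives of $b$ up to order $k$ have no common zero in $\overline\Omega$. Compactness and the equivalence of norms on polynomials therefore give $M_i\ge cr^k$.

The Taylor polynomial has gradient at most $CM_i/r$ on the ball, and the remainder is $o(r^k)$ uniformly. Hence, for small $r$, there are a ball $B_i'\subset B_i\cap\Omega$ of radius $c_1r$ and a sign $\sigma_i$ such that

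$$M_i/4\le\sigma_ib\le2M_i\qquad\text{on }B_i'.$$

Let $0\le\chi_i\le1$ be a rescaled fixed bump function in $B_i'$, and put

$$p=\sum_i\sigma_iM_i^{-1}\chi_i\pi_i,\qquad Y^2=\sum_i\|\pi_i\|_{L^2(B_i)}^2.$$

Norm equivalence for polynomials and the bounded overlap give

$$\|p\|_{\mathcal V}\le Cr^{-a-k}Y,\qquad(bh,p)\ge cY^2-Cr^s\|h\|_{\mathcal X}Y.$$

These inequalities bound $Y$. Since $\|h\|\le Y+Cr^s\|h\|_{\mathcal X}$, we obtain

$$\|h\|\le Cr^{-a-k}\|bh\|_{\mathcal V^*}+Cr^s\|h\|_{\mathcal X}.$$

Now choose $r^{s+a+k}=\delta/E$.

*Lower bound.* There is $\bar x\in\overline\Omega$ with $|b(x)|\le C|x-\bar x|^k$. Fix a finite-dimensional space of test functions on the unit ball whose dimension exceeds that of the polynomials of degree less than $a$. Rescale it to a ball of radius $c_0r$ in $B(\bar x,r)\cap\Omega$. The rescaled space contains an $h_r$ with $\|h_r\|=1$ such that $bh_r$ is orthogonal to those polynomials. Scaling and the Bramble–Hilbert lemma give

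$$\|h_r\|_{H^m}\le C_mr^{-m}\quad(m\ge0),\qquad\|bh_r\|_{\mathcal V^*}\le Cr^{a+k}. \tag{23}$$

With the same $r$ as above and a small constant $c$, the function $cEr^sh_r$ is admissible in the definition of $\mathfrak m(\delta,E)$.

The last assertion follows from Section 4.3. □

In Example 1, a $C^1$ state that has zeros, all of them simple, thus gives the sharp rate $\delta^{s/(s+3)}$. A state without zeros gives $\delta^{s/(s+2)}$. The cost bound of Theorem 2 is the same in both cases.

### 5.3 Comparison with Hilbert scale preconditioners

For Example 1, the scale used in [9] is generated by $L=(-\Delta)^{1/2}$ with Dirichlet conditions. We finally show that a single zero of the state prevents every function of $L$ from being a uniform preconditioner, even if that function depends on $\alpha$.

**Proposition 2** *In Example 1, let $\Omega=(0,1)^d$ and $u=u(c^\dagger)\not\equiv0$. Suppose that $|u(x)|\le C|x-\bar x|^k$ for some $\bar x\in\Omega$ and $k\ge1$. If $\alpha$ is small, and a function $\phi$ and constants $\kappa_1,\kappa_2>0$ satisfy*

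$$\kappa_1\|\phi(L)h\|^2\le\|Th\|^2+\alpha\|h\|_{\mathcal X}^2\le\kappa_2\|\phi(L)h\|^2\qquad\text{for all }h\in C_c^\infty(\Omega),$$

*then $\kappa_2/\kappa_1\ge c\,\alpha^{-k/(s+2+k)}$, with $c>0$ independent of $\phi$ and $\alpha$.*

*Proof.* Extend functions on $\Omega$ to be odd and $2$-periodic in each variable. For $\tau\in\mathbb R^d$ put

$$(\Sigma h)(x)=\sum h(x_1\pm\tau_1,\dots,x_d\pm\tau_d),$$

where the sum runs over all choices of signs. This operator multiplies the sine coefficient with index $n$ by $\prod_i2\cos(\pi n_i\tau_i)$. Hence $\|\phi(L)\Sigma h\|\le2^d\|\phi(L)h\|$.

Choose $\tau$ such that $\bar x+\tau\in\Omega$ and $u(\bar x+\tau)\ne0$, and such that no $\tau_i$ and no $\bar x_i-\tau_i$ is an integer. Let $h_r$ be as in (23), with $b=u$ and $a=2$; its construction used only the bound on $|b|$ near $\bar x$. For small $r$, the function $\Sigma h_r$ consists of disjoint, possibly reflected copies of $\pm h_r$ inside $\Omega$. One of them is $h_r(\cdot-\tau)$. Testing with this copy gives $\|u\,\Sigma h_r\|_{V^*}\ge cr^2$. Consequently,

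$$cr^4\le\|T\Sigma h_r\|^2\le4^d\kappa_2\|\phi(L)h_r\|^2\le C\,\frac{\kappa_2}{\kappa_1}\big(r^{4+2k}+\alpha r^{-2s}\big).$$

The choice $r^{2(s+2+k)}=\alpha$ completes the proof. □

**Remark 3** Proposition 2 concerns condition numbers and is not a lower bound for arbitrary algorithms. The logarithmic powers in Theorems 1 and 2 have not been optimized, and we make no claim about running times at moderate noise levels. Condition (3) does not in general cover diffusion coefficients in divergence form for $d\ge2$, or partial observations of the state.
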